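\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vect}
\DeclareMathOperator{\Upper}{Upper}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}_P}
\newcommand{\SpPP}{\mathcal{S}_P^{++}}
\newcommand{\Cb}{\overline{\bm{C}}}
\newcommand{\Yb}{\overline{\bm{Y}}}

\newtheorem{prop}{Proposition}

\title{Consistency of manifold-regression on MEG/EEG covariances\\
without computing their mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive models for magneto- and electroencephalography (M/EEG) often
apply linear regression to covariance matrices mapped into the tangent space
at their geometric mean. Sabbagh, Ablin, Varoquaux, Gramfort and Engemann
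showed that, under a linear mixing model, this is exact for targets that are
linear in the log-powers of the sources. Their proof moves the mean to source
space, relies on its block structure there, and returns through an orthogonal
change of basis. We give a proof that needs none of these steps. It uses two
facts: tangent vectors at a mean sum to zero, and $(\lambda-1)\log\lambda>0$
for $\lambda\neq1$. The uniqueness of the mean, and the curvature theory
behind it, play no role. The noise covariances may vary freely across
subjects, and the conclusion holds out of sample. The same argument proves the
companion result for the Wasserstein distance.
\end{abstract}

\section{Introduction}

M/EEG sensors record unknown linear mixtures of brain sources, while the
outcomes one wants to predict are often tied to the power of the individual
sources. Sabbagh et al.~\cite{sabbagh2019} showed that unmixing can be
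avoided. By their main result (Proposition~2 of that paper), a linear function
of the source log-powers is also linear in the tangent vectors of the sensor
covariances at their geometric mean. This result has since supported work on
biomedical prediction~\cite{sabbagh2020}, model
interpretation~\cite{kobler2021} and domain adaptation~\cite{li2025,li2026}.

The proof in~\cite{sabbagh2019} has three steps. Affine invariance first
relates the mean of the sensor covariances to the mean of the latent
covariances. The latent mean is then stated to be block diagonal, with the
geometric means of the source powers on its diagonal. Finally, an orthogonal
matrix is constructed that conjugates the sensor tangent vectors to the latent
ones. The second step is true, but it is given without proof, and the noise
blocks need not commute. The usual justification rests on the uniqueness of
the mean, which comes from the nonpositive curvature of the
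manifold~\cite[chap.~6]{bhatia2007}. The block structure also follows from a
convergence theorem for iterated two-point
means~\cite[Prop.~2.3]{iannazzo2016}. The closest later derivation known to
us, by Kobler et al.~\cite{kobler2021}, takes the same three steps and writes
out the regression weights. It works with diagonal noise blocks, for which the
second step is a closed formula.

In this note, we prove the full statement by following one vector per source.
A vanishing sum of nonnegative terms shows that this vector is an eigenvector
of every tangent matrix, with the centered log-power as eigenvalue. The
argument stays in sensor space and needs only the spectral theorem and
elementary calculus. The classical first-order conditions that we use are
proved as well.

\paragraph{Notations}
We keep the notation of~\cite{sabbagh2019}. The sets of real symmetric and of
positive definite $P\times P$ matrices are $\Sp$ and $\SpPP$, and $\bm I$ is
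the identity. A function $g:(0,\infty)\to\bbR$ acts on $\bm S\in\SpPP$ through
its eigenvalues, so $\bm S\bm u=\lambda\bm u$ implies
$g(\bm S)\bm u=g(\lambda)\bm u$. The vector $\vect(\bm M)$ lists the entries
of $\bm M$. For $\bm M\in\Sp$, the vector $\Upper(\bm M)$ lists the upper
triangle, with off-diagonal entries multiplied by $\sqrt2$. Thus
$\Upper(\bm M)^\top\Upper(\bm M')=\Tr(\bm M\bm M')$.

\paragraph{Background and M/EEG generative model}
In the model of~\cite[Sec.~3.1]{sabbagh2019}, there are $P$ sensors and $Q<P$
sources. Subject $i$ has covariance and target
\begin{equation}\label{eq:model}
\bm C_i=\bm A
\begin{pmatrix}\diag(p_{i,1},\dots,p_{i,Q})&\bm 0\\ \bm 0&\bm N_i\end{pmatrix}
\bm A^\top ,
\qquad
y_i=\sum_{j=1}^Q\alpha_j f(p_{i,j}) .
\end{equation}
The mixing matrix $\bm A\in\bbR^{P\times P}$, the weights $\alpha_j$ and the
function $f$ are shared by all subjects. The source powers $p_{i,j}$ and the
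noise covariance $\bm N_i$ depend on the subject. As in~\cite{sabbagh2019},
$\bm C_i\in\SpPP$, so $\bm A$ is invertible and $p_{i,j}>0$.

Subjects $1,\dots,N$ form the training set, with average target $\bar y$. By
\emph{every subject} we mean these and any further subject that
follows~\eqref{eq:model}.

For $j\le Q$, let the \emph{pattern} $\bm a_j$ and the \emph{filter} $\bm w_j$
be the $j$-th columns of $\bm A$ and $\bm A^{-\top}$. Since $\bm A^\top\bm w_j$
is the $j$-th coordinate vector, every subject satisfies
\begin{equation}\label{eq:filter}
\bm C_i\bm w_j=p_{i,j}\,\bm a_j ,\qquad \bm w_j^\top\bm a_j=1 .
\end{equation}
We use nothing else about the structure of $\bm C_i$.

\section{Theoretical background: tangent vectors at a mean are centered}

A \emph{mean} of the training set for a distance $d$ is a minimizer $\Cb$ of
$\bm M\mapsto\sum_{i=1}^N d(\bm M,\bm C_i)^2$ over $\SpPP$. We only need the
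derivative of this function to vanish at $\Cb$.

\paragraph{The geometric distance}
Here $d_G(\bm S,\bm S')^2=\sum_k\log^2\lambda_k$, where the $\lambda_k$ are the
eigenvalues of $\bm S^{-1}\bm S'$. The tangent matrix and the feature vector of
subject $i$ are
\begin{equation}\label{eq:geomvec}
\bm L_i=\log\bm G_i
\quad\text{with}\quad
\bm G_i=\Cb^{-\frac12}\bm C_i\Cb^{-\frac12},
\qquad
\bm v_i=\Upper(\bm L_i) .
\end{equation}
The first-order condition at the mean is the Karcher
equation~\cite{karcher1977,moakher2005}
\begin{equation}\label{eq:center}
\sum_{i=1}^N\bm L_i=\bm 0 .
\end{equation}
To derive it, take $\bm H\in\Sp$ and, for small $t$, set
$\bm M_t=\Cb^{\frac12}(\bm I+t\bm H)^{-1}\Cb^{\frac12}$. The matrix
$\bm M_t^{-1}\bm C_i$ is similar to $(\bm I+t\bm H)\bm G_i$, hence to
$\bm G_i+t\,\bm G_i^{\frac12}\bm H\bm G_i^{\frac12}$. The chain rule
$\frac{d}{dt}\Tr g(\bm S+t\bm D)\big|_{t=0}=\Tr(g'(\bm S)\bm D)$
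(Appendix~\ref{app:trace}), applied to $g=\log^2$, gives
\[
0=\frac{d}{dt}\sum_{i=1}^N d_G(\bm M_t,\bm C_i)^2\Big|_{t=0}
 =2\Tr\Big(\bm H\sum_{i=1}^N\bm L_i\Big).
\]
As $\bm H$ is arbitrary, \eqref{eq:center} follows.

\paragraph{The Wasserstein distance}
Here $d_W(\bm S,\bm S')^2=\Tr\bm S+\Tr\bm S'
-2\Tr\big((\bm S^{\frac12}\bm S'\bm S^{\frac12})^{\frac12}\big)$. Choose any
square factors $\Cb=\Yb\,\Yb^\top$ and $\bm C_i=\bm Y_i\bm Y_i^\top$, and a
singular value decomposition $\Yb^\top\bm Y_i=\bm U_i\bm\Sigma_i\bm V_i^\top$.
The tangent matrix and the feature vector used in~\cite{sabbagh2019} are
\begin{equation}\label{eq:wassvec}
\bm L_i=\bm Y_i\bm V_i\bm U_i^\top-\Yb ,\qquad \bm v_i=\vect(\bm L_i) .
\end{equation}
At a Wasserstein mean, these matrices also
satisfy~\eqref{eq:center}~\cite{agueh2011,bhatia2019} (proof in
Appendix~\ref{app:wasscenter}).

\section{Consistency of linear regression in the tangent space}

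We state the three propositions of~\cite{sabbagh2019} under their original
numbers. Since the Riemannian features are centered, a linear relationship
between $\bm v_i$ and $y_i$ is understood to include an intercept, which must
equal $\bar y$.

\begin{prop}[Euclidean vectorization]\label{prop:eucl}
Let $f(p)=p$. There is a vector $\bm\beta$ such that
$y_i=\bm\beta^\top\Upper(\bm C_i)$ for every subject.
\end{prop}

\begin{proof}
By~\eqref{eq:filter}, $p_{i,j}=\bm w_j^\top\bm C_i\bm w_j$. Take
$\bm\beta=\sum_j\alpha_j\Upper(\bm w_j\bm w_j^\top)$.
\end{proof}

The main result replaces powers by log-powers.

\begin{prop}[Geometric vectorization]\label{prop:geom}
Let $f(p)=\log p$, let $\Cb$ be a mean of the training set for $d_G$, and
define $\bm v_i$ by~\eqref{eq:geomvec}. There is a vector $\bm\beta$ such that
$y_i=\bar y+\bm\beta^\top\bm v_i$ for every subject.
\end{prop}

\begin{proof}
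Fix a source $j$ and set
\[
\bar p_j=\Big(\prod_{i=1}^N p_{i,j}\Big)^{1/N},\qquad
\bm B_i=\frac{\bar p_j}{p_{i,j}}\,\bm G_i ,\qquad
\bm u_j=\Cb^{\frac12}\bm w_j\neq\bm 0 .
\]
By~\eqref{eq:filter}, $\bm B_i\bm u_j$ is the same vector
$\bm z=\bar p_j\Cb^{-\frac12}\bm a_j$ for every subject. By~\eqref{eq:center},
the matrices $\log\bm B_i=\bm L_i-\log(p_{i,j}/\bar p_j)\,\bm I$ sum to zero
over the training set. Hence
\begin{equation}\label{eq:key}
0=\sum_{i=1}^N(\bm z-\bm u_j)^\top\log(\bm B_i)\,\bm u_j
 =\sum_{i=1}^N\bm u_j^\top(\bm B_i-\bm I)\log(\bm B_i)\,\bm u_j .
\end{equation}
Expand $\bm u_j$ in an orthonormal eigenbasis of $\bm B_i$. Since
$(\lambda-1)\log\lambda>0$ for $\lambda\ne1$, the $i$-th term on the right is
nonnegative, and it vanishes only if $\bm B_i\bm u_j=\bm u_j$. So
$\bm z=\bm u_j$. Every subject therefore has $\log(\bm B_i)\bm u_j=\bm 0$, that
is,
\[
\bm L_i\bm u_j=(\log p_{i,j}-\log\bar p_j)\,\bm u_j .
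\]
Take $\bm\beta=\sum_j\alpha_j\Upper(\bm u_j\bm u_j^\top)/\|\bm u_j\|_2^2$.
\end{proof}

These weights have the same form as in Proposition~\ref{prop:eucl}, with each
filter expressed in whitened coordinates and normalized. For diagonal noise
blocks they coincide with the weights of~\cite{kobler2021}.

\begin{prop}[Wasserstein vectorization]\label{prop:wass}
Let $f(p)=\sqrt p$ and let $\bm A$ be orthogonal. Let $\Cb$ be a mean of the
training set for $d_W$, and define $\bm v_i$ by~\eqref{eq:wassvec}. There is a
vector $\bm\beta$ such that $y_i=\bar y+\bm\beta^\top\bm v_i$ for every
subject.
\end{prop}

The proof, in Appendix~\ref{app:wass}, repeats~\eqref{eq:key} with
$\lambda-\sqrt\lambda$ in place of $\log\lambda$.

\section{Example: the reference point matters}

One might hope to shorten the proof further by using no property of $\Cb$ at
all. This is impossible, because Proposition~\ref{prop:geom} fails at a general
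reference point, already for $P=2$, $Q=1$ and $\bm A=\bm I$. Let
\[
\bm J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\bm K=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\bm C_t=\diag(e^t,e^{-t}),\qquad y_t=t ,
\]
and replace $\Cb$ in~\eqref{eq:geomvec} by $\exp(r\bm K)$ with $r>0$. As
$\bm J\bm K=-\bm K\bm J$, we get
$\bm G_t=\cosh(t)\exp(-r\bm K)+\sinh(t)\bm J$. Its eigenvalues are
$e^{\pm\rho}$, where $\rho>0$ and $\cosh\rho=\cosh t\cosh r$. Therefore
$\bm L_t=\frac{\rho}{\sinh\rho}(\bm G_t-\cosh(\rho)\bm I)$, and for $t>0$
\[
\bm L_t-\bm L_{-t}=\kappa(t)\,(y_t-y_{-t})\,\bm J ,\qquad
\kappa(t)=\frac{\rho\,\sinh t}{t\,\sinh\rho} .
\]
If $y_t$ were an affine function of $\bm L_t$, then $\kappa$ would be constant.
But its limits at $0$ and $\infty$ are $r/\sinh r$ and $1/\cosh r$, which differ
because $r>\tanh r$.

\section{Discussion}

We have proved the consistency results of~\cite{sabbagh2019} under their
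original hypotheses. The identity~\eqref{eq:key} replaces the equivariance of
the mean, the determination of its block structure and diagonal entries, and
the orthogonal conjugation of the tangent vectors.

The prerequisites are lighter too. To identify the latent mean by symmetry, one
must know that the minimizer is unique. To identify it by checking a
block-diagonal candidate against~\eqref{eq:center}, one must know that this
equation has a single solution. Both are global facts about the manifold. We
use only the local fact that a minimizer is stationary. Nor do we diagonalize
the noise as in~\cite{kobler2021}. That would restrict the
model~\eqref{eq:model}, since three or more noise blocks cannot in general be
diagonalized by one congruence.

The propositions are due to Sabbagh et al., and the centering equations are
classical. Pairing a difference with a difference of logarithms to obtain a
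sign is a familiar device, for instance in Boltzmann's $H$-theorem. Our
contribution is its use in~\eqref{eq:key} to produce a common eigenvector of
the tangent matrices, which we have not seen in earlier work. Like the original
statements, ours concern full-rank covariances with a mixing matrix shared
across subjects.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:wass}}\label{app:wass}

Fix a source $j$. Since $\bm A$ is orthogonal, $\bm w_j=\bm a_j$ is a unit
vector. Set
\[
\bar p_j=\Big(\frac1N\sum_{i=1}^N\sqrt{p_{i,j}}\Big)^2,\qquad
\bm B_i=\frac{\Yb^\top\bm C_i\Yb}{\bar p_j\,p_{i,j}}\in\SpPP,\qquad
\bm u_j=\Yb^{-1}\bm a_j .
\]
By~\eqref{eq:filter}, $\bm B_i\bm u_j$ is the same vector
$\bm z=\Yb^\top\bm a_j/\bar p_j$ for every subject. In~\eqref{eq:wassvec} we
have $\Yb^\top\bm Y_i\bm V_i\bm U_i^\top=\bm U_i\bm\Sigma_i\bm U_i^\top
=(\Yb^\top\bm C_i\Yb)^{\frac12}$, so
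\begin{equation}\label{eq:Lu}
\Yb^\top\bm L_i\bm u_j
=\sqrt{\bar p_j\,p_{i,j}}\;\bm B_i^{\frac12}\bm u_j-\bar p_j\,\bm z .
\end{equation}
Sum over the training set, using~\eqref{eq:center} and
$N\sqrt{\bar p_j}\,\bm z=\sum_{i=1}^N\sqrt{p_{i,j}}\,\bm B_i\bm u_j$. This gives
$\sum_{i=1}^N\sqrt{p_{i,j}}\,(\bm B_i-\bm B_i^{\frac12})\bm u_j=\bm 0$. Taking
the inner product with $\bm z-\bm u_j=(\bm B_i-\bm I)\bm u_j$, we obtain
\[
0=\sum_{i=1}^N\sqrt{p_{i,j}}\;
\bm u_j^\top(\bm B_i-\bm I)(\bm B_i-\bm B_i^{\frac12})\,\bm u_j .
\]
Since $(\lambda-1)(\lambda-\sqrt\lambda)>0$ for positive $\lambda\neq1$, each
term is nonnegative and vanishes only if $\bm B_i\bm u_j=\bm u_j$. So
$\bm z=\bm u_j$, and every subject has $\bm B_i^{\frac12}\bm u_j=\bm z$.
Equation~\eqref{eq:Lu} now gives
$\bm L_i\bm u_j=\big(\sqrt{p_{i,j}/\bar p_j}-1\big)\bm a_j$, hence
\[
\sqrt{\bar p_j}\;\bm a_j^\top\bm L_i\bm u_j=\sqrt{p_{i,j}}-\sqrt{\bar p_j} .
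\]
Take $\bm\beta=\sum_j\alpha_j\sqrt{\bar p_j}\,\vect(\bm a_j\bm u_j^\top)$.
\qed

\subsection{Proof that Wasserstein tangent vectors are centered}
\label{app:wasscenter}

We first recall the Procrustes formula~\cite[Theorem~1]{bhatia2019}. Let
$\bm S=\bm Y\bm Y^\top$ and $\bm S'=\bm Z\bm Z^\top$ with $\bm Y,\bm Z$
invertible, and let $\bm Y^\top\bm Z=\bm U\bm\Sigma\bm V^\top$ be a singular
value decomposition. The matrices $\bm\Sigma^2$, $\bm Y^\top\bm S'\bm Y$,
$\bm S'\bm S$ and $\bm S^{\frac12}\bm S'\bm S^{\frac12}$ are similar. For any
orthogonal $\bm O$, the diagonal entries of $\bm V^\top\bm O\bm U$ are at
most~$1$. Hence
\begin{align*}
\|\bm Z\bm O-\bm Y\|_F^2
&=\Tr\bm S+\Tr\bm S'-2\Tr(\bm\Sigma\bm V^\top\bm O\bm U)\\
&\ge\Tr\bm S+\Tr\bm S'-2\Tr\bm\Sigma=d_W(\bm S,\bm S')^2 ,
\end{align*}
with equality for $\bm O=\bm V\bm U^\top$.

Now put $\bm Z_i=\bm Y_i\bm V_i\bm U_i^\top$. For every invertible $\bm Y$,
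\[
\sum_{i=1}^N\|\bm Z_i-\bm Y\|_F^2
\ge\sum_{i=1}^N d_W(\bm Y\bm Y^\top,\bm C_i)^2
\ge\sum_{i=1}^N d_W(\Cb,\bm C_i)^2
=\sum_{i=1}^N\|\bm Z_i-\Yb\|_F^2 .
\]
The invertible matrices form an open set, so the gradient of the left-hand side
vanishes at $\bm Y=\Yb$. This says that $\sum_{i=1}^N(\bm Z_i-\Yb)=\bm 0$, which
is~\eqref{eq:center}.
\qed

\subsection{Proof of the chain rule for traces}\label{app:trace}

Let $\bm S\in\SpPP$ and $\bm D\in\Sp$, and let $g$ be continuously
differentiable on $(0,\infty)$. For small $|t|$, the eigenvalues of
$\bm S+t\bm D$ stay in a fixed compact subinterval of $(0,\infty)$. The identity
\[
\Tr g(\bm S+t\bm D)-\Tr g(\bm S)
=\int_0^t\Tr\big(g'(\bm S+s\bm D)\bm D\big)\,ds
\]
holds for polynomials, by the product rule and the cyclicity of the trace. It
extends to $g$ on taking polynomials $q_n$ with $q_n\to g$ and $q_n'\to g'$
uniformly on that interval. Differentiating at $t=0$ gives the rule.
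\qed

\end{document}
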